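# On the Optimality of Linear Finite-History Policies for the LQG Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear quadratic Gaussian (LQG) control by a policy that sees only the last $p$ inputs and outputs and, as in reinforcement learning, explores by adding Gaussian noise to its input. Such a policy forgets, and it can use its inputs to signal to its future self. The information pattern is therefore nonclassical, and the optimal policy need not be linear. We prove that a constant linear gain is exactly optimal, among all nonlinear and time-varying policies, as soon as $p\ge(6n_x+4\log\kappa+19)/(1-\rho)$. Here $n_x$ is the state dimension, $\rho$ is the spectral radius of the Kalman filter, and $\kappa$ is a condition number that equals one for single-input plants. The threshold involves no other property of the plant and does not depend on the exploration level. Its order $n_x/(1-\rho)$ cannot be improved. With a further term logarithmic in the initial cost, the finite-history cost is gradient dominated, and unconstrained policy gradient converges linearly to the optimal finite-history policy with no truncation floor. For the maximum-entropy objective, a linear-Gaussian policy is optimal among all randomized finite-history policies.

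## I. Introduction

The convergence theory of policy gradient (PG) methods in control began with the linear quadratic regulator (LQR), whose cost is gradient dominated [2]. Partial observation changes the picture. Under the usual dynamic parameterizations, the LQG cost is not gradient dominated [3] and can have suboptimal stationary points [4], although Zheng and Tang [5] recently proved that its full-order local minima are global.

An alternative is to feed back a window of past inputs and outputs. PG over such gains converges globally for noiseless plants [6]. For the LQG problem, Sadamoto and Tanaka [7] prove convergence to approximate stationary points. Fujinami *et al.* [8] study windows of past states for domain-randomized LQR.

Our starting point is the work of Fallah, Toso and Anderson [1], who restrict the gain to the row space of a truncated Kalman filter. Given the projector onto that space and a closed-loop reachability condition, they prove gradient dominance for an infinite history. For a finite history they obtain convergence up to an additive truncation error. Their benchmark is the truncated LQG gain, which, as they point out, need not minimize the finite-history cost. Additive errors also appear in the finite-window theory of partially observed Markov decision processes [9]–[11].

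This leaves a basic question open: *what is the best policy with a given finite history, and does PG find it?* Certainty equivalence does not answer it. An exploring policy that stores its applied inputs has a noisy channel to its own future, which is the mechanism behind Witsenhausen's counterexample [12]. Indeed, linear memoryless policies can be suboptimal in Gaussian problems [13]. Linear optimality is known for partially nested teams [14] and for certain communication-type problems [15], and Lu and Li [16] recently characterized it in Witsenhausen's two-stage problem. To our knowledge, no such result was available for a sliding window over an infinite horizon.

**Contributions.**

- We prove that a constant gain is exactly optimal among all measurable, time-varying policies with history length $p$, once $p$ exceeds an explicit threshold (Theorem 1). The threshold does not involve the stability margin of the optimal loop, the size of the optimal gain, or the exploration level.
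- We prove that the finite-history cost is gradient dominated relative to this optimum, so that PG converges to it linearly (Theorem 2). No projector or reachability assumption is needed.
- For the maximum-entropy objective, where the form of exploration is itself optimized, we prove that a linear-Gaussian policy is optimal (Theorem 3).
- We show that the threshold has the right order. At a small constant fraction of it, a nonlinear policy can reduce the excess cost of every gain by any prescribed factor (Theorem 4).

The main idea is time reversal. A deviation from a stationary gain can profit only by being correlated with data that have left the window. In reversed time those data are fresh Gaussian noise, and correlating with them costs relative entropy. Relative entropy does not depend on the direction of time, and in forward time it is half the energy of the deviation. Signalling is thus controlled by a small-gain condition. The comparison of forward and backward drifts through entropy is due to Föllmer [17], and backward innovations are standard in stochastic realization theory [18].

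**Table I.** Guarantees at a fixed history length.

| Work | Setting | Benchmark | Guarantee |
|---|---|---|---|
| [1] | LQG, known projector, reachability | Truncated LQG gain | Additive error |
| [7] | LQG with auxiliary noise | None | Approximate stationarity |
| [9], [10] | POMDPs with a stable filter | Full-history optimum | Additive error |
| This work | LQG with exploration | Best nonlinear policy with the same history | Exact optimality, linear rate |

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|v\|_M^2=v^\top Mv$. Logarithms are natural. We use the chain rule for the relative entropy $\mathrm{KL}$ and the Donsker–Varadhan inequality [19]: for every $\mathbb Q$-integrable $f$,
$$\mathbb E_{\mathbb Q}f\le \mathrm{KL}(\mathbb Q\|\mathbb P)+\log\mathbb E_{\mathbb P}\,\mathrm e^{f}.\tag{1}$$

## II. Problem Formulation

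The plant and the cost are
$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t=Cx_t+v_t,$$
$$J=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E\,c_t,\qquad c_t=\|x_t\|_Q^2+\|u_t\|_R^2,$$
with $x_t\in\mathbb R^{n_x}$, $u_t\in\mathbb R^{n_u}$ and $y_t\in\mathbb R^{n_y}$. The noises $w_t\sim\mathcal N(0,W)$ and $v_t\sim\mathcal N(0,V)$ are white and mutually independent. Up to a constant, the output cost of [1] is the case $Q=C^\top Q_yC$.

**Assumption 1:** $Q,W\succeq0$ and $R,V\succ0$. The pairs $(A,B)$ and $(A,W^{1/2})$ are stabilizable, and $(A,C)$ and $(A,Q^{1/2})$ are detectable.

Let $P$ be the stabilizing solution of the control Riccati equation, and put $H=R+B^\top PB$ and $K^\star=-H^{-1}B^\top PA$. Let $L$ be the steady-state Kalman gain and $\Sigma_y\succ0$ the innovation covariance. The filter is
$$\hat x_{t+1}=A\hat x_t+Bu_t+L\Sigma_y^{1/2}\nu_t,\qquad \nu_t=\Sigma_y^{-1/2}\big(y_{t+1}-CA\hat x_t-CBu_t\big).$$
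Both $A+BK^\star$ and $\tilde A=(I-LC)A$ are Schur. We denote the spectral radius of $\tilde A$ by $\rho$, and set
$$n=n_x,\qquad \tau=\frac1{1-\rho},\qquad \lambda=\lambda_{\min}(H),\qquad \bar H=H/\lambda,\qquad \kappa=\|\bar H\|.$$

### A. Finite-History Policies

As in [1], the history is $z_t=(u_{t-1},\dots,u_{t-p},y_t,\dots,y_{t-p+1})$.

**Definition 1:** The class $\Pi_p$ consists of all sequences of stochastic kernels, with $u_t\sim\pi_t(\cdot\mid z_t)$ for $t\ge0$. For $\sigma>0$, the subclass $\Pi_p^\sigma$ consists of the policies
$$u_t=f_t(z_t)+\sigma\eta_t,$$
where the maps $f_t$ are measurable and the $\eta_t$ are independent standard Gaussian vectors. We call $f_t(z_t)$ the command. A *gain* $K$ is the policy $f_t(z)=Kz$. It is *stabilizing* if the closed loop with state $(x_t,z_t)$ is Schur.

The history records the applied inputs, including their exploration noise. This is the usual convention when past actions are stacked in reinforcement learning. The problem without exploration, which is the one in [1], is recovered in Remark 1.

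**Initialization.** The plant starts at time $-p-n$ with $\hat x=0$, and with $x$ drawn from the steady-state law of the filtering error. Until time $0$, the inputs are drawn independently from a fixed nondegenerate centered Gaussian law.

Under every policy, $\nu_t$ is then standard Gaussian and independent of the inputs and outputs up to time $t$. The error $x_t-\hat x_t$ is independent of the same data. Completing the square gives
$$\sum_{t<T}\mathbb E\,c_t=TJ_{\rm LQG}+\sum_{t<T}\mathbb E\|u_t-K^\star\hat x_t\|_H^2+\mathbb E\|x_0\|_P^2-\mathbb E\|x_T\|_P^2,\tag{2}$$
where $J_{\rm LQG}$ is the classical optimal cost and sums over $t<T$ start at $0$. With unlimited memory and exploration level $\sigma$, the optimal cost is $J_\infty=J_{\rm LQG}+\sigma^2\operatorname{Tr}H$.

### B. History Representation

Define
$$\zeta_t=\begin{bmatrix}u_t/\sigma\\ \Sigma_y^{-1/2}(y_{t+1}-CBu_t)\end{bmatrix},\qquad N=\begin{bmatrix}N_1\\N_2\end{bmatrix}=\begin{bmatrix}K^\star/\sigma\\ \Sigma_y^{-1/2}CA\end{bmatrix},\qquad G=\begin{bmatrix}\sigma B& L\Sigma_y^{1/2}\end{bmatrix}.$$
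The history $z_t$ is an invertible linear function of $(\zeta_{t-p},\dots,\zeta_{t-1})$. With $s_t=\hat x_t$, the filter becomes
$$s_{t+1}=\tilde As_t+G\zeta_t,\qquad \zeta_t=Ns_t+\omega_t,\qquad \omega_t=\begin{bmatrix}(u_t-K^\star\hat x_t)/\sigma\\ \nu_t\end{bmatrix}.\tag{3}$$
Since $\tilde A+GN=A+BK^\star$, the map from $\omega$ to $(s,\zeta)$ is a stable system that does not depend on the policy.

From now on, $(\tilde A,G,N)$ denotes a minimal realization of this triple and $s_t$ its state. As the filter starts at zero, the signals $\zeta_t$, $Ns_t$ and $\omega_t$ are unchanged. The dimension is at most $n$, the spectral radius of $\tilde A$ is at most $\rho$, and $\tilde A+GN$ remains Schur. We choose coordinates in which the observability Gramian is the identity:
$$\tilde A^\top\tilde A+N^\top N=I.\tag{4}$$

The lifted state $\chi_t=(s_{t-p},z_t)$ obeys $\chi_{t+1}=\mathcal A\chi_t+\mathcal G\zeta_t$ for a fixed pair $(\mathcal A,\mathcal G)$. This pair is controllable, because $n$ values of $\zeta$ set the first component and $p$ further values set the second.

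Fix a gain $K$. Under an arbitrary policy, put
$$\tilde\eta_t=(u_t-Kz_t)/\sigma,\qquad \varepsilon_t=Kz_t/\sigma-N_1s_t=:D_K\chi_t .$$
With $\mathcal G=[\mathcal G_1\ \ \mathcal G_2]$, we have
$$\omega_t=(\varepsilon_t+\tilde\eta_t,\ \nu_t),\qquad \chi_{t+1}=\mathcal A_K\chi_t+\mathcal G_1\tilde\eta_t+\mathcal G_2\nu_t .\tag{5}$$
The pair $(\mathcal A_K,\mathcal G)$ is obtained from $(\mathcal A,\mathcal G)$ by state feedback, so it is controllable. Passing from $(x_t,z_t)$ to $\chi_t$ changes the closed-loop spectrum only by filter eigenvalues and zeros. Thus $K$ is stabilizing exactly when $\mathcal A_K$ is Schur.

For stabilizing $K$, let $\mathbb P_K$ be the law of the two-sided stationary closed loop, in which $\tilde\eta_t=\eta_t$. Under $\mathbb P_K$ the covariance of $\chi_t$ is positive definite. Define
$$\mathcal E(K)=\frac{J(K)-J_\infty}{\sigma^2\lambda}=\mathbb E_K\|\varepsilon_t\|_{\bar H}^2,\qquad Z_K=\mathbb E_K[z_tz_t^\top],$$
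$$e_t=s_{t-p}-\mathbb E_K[s_{t-p}\mid z_t],\qquad \Xi=\mathbb E_K[e_te_t^\top].$$
The vector $e_t$ is the forgotten part of the state. It is a fixed linear function of $\chi_t$, and we keep this definition under other policies.

For $\ell\ge0$, let $\mathcal K_\ell$ be the set of stabilizing gains with $\mathcal E(K)\le\ell$. Throughout Sections II and III we assume
$$p\ \ge\ \tau\big(6n+4\log\kappa+6\log\bar\ell+18\big),\qquad \bar\ell:=1+\tau\ell .\tag{6}$$
Put $\gamma=3^n\mathrm e^{-p/(2\tau)}$. Since $n3^n\le \mathrm e^{3n/2}$ and $(p/\tau)\mathrm e^{-p/(4\tau)}\le4/\mathrm e$, condition (6) implies
$$\kappa\,n\,\frac p\tau\,\bar\ell^{3/2}\,\gamma\le 4\mathrm e^{-11/2}<\frac1{50}.\tag{7}$$
Every factor multiplying $\gamma$ in (7) is at least one.

**Lemma 1 (Forgetting):** For every vector $v$,
$$\|\tilde A^p\|\le\gamma,\qquad \sum_{j\ge0}\|N\tilde A^{p+j}v\|\le\sqrt{2\tau}\,\gamma\|v\|,\qquad \|N\tilde A^p\|_F\le\sqrt{\mathrm en/\tau}\,\gamma .$$

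*Proof:* We use the Bernstein–Walsh argument for rational functions [20]. Let $\lambda_i$ be the eigenvalues of $\tilde A$, and put
$$f(\mathsf z)=N(I-\mathsf z\tilde A)^{-1}v,\qquad b(\mathsf z)=\prod_i\frac{\mathsf z-\bar\lambda_i}{1-\lambda_i\mathsf z},\qquad r=\frac{1+\rho}2=1-\frac1{2\tau}.$$
The function $f/b$ is analytic on $|\mathsf z|\ge1$, including at infinity. Its mean square on $|\mathsf z|=1/r$ is therefore at most its mean square on the unit circle, which is $\|v\|^2$ by (4). On $|\mathsf z|=1/r$, each factor of $b$ has modulus at most $(1-r\rho)/(r-\rho)=2+\rho\le3$. Parseval's identity gives
$$\sum_{j\ge0}r^{-2j}\|N\tilde A^jv\|^2\le9^n\|v\|^2 .$$
By (4), $\|\tilde A^kv\|^2=\sum_{j\ge k}\|N\tilde A^jv\|^2$. Hence $\|\tilde A^k\|\le3^n\mathrm e^{-k/(2\tau)}$ for all $k$, which proves the first claim. The second follows from Cauchy–Schwarz and $1/(1-r^2)\le2\tau$.

By (4), the numbers $\|N\tilde A^j\|_F^2$ are nonincreasing and sum to at most $n$. So $\|N\tilde A^k\|_F^2\le n/\tau$ for $k=\lceil\tau\rceil-1$. Together with $\|\tilde A^{p-k}\|\le\sqrt{\mathrm e}\,\gamma$, this proves the third claim. ∎

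The next lemma uses the least-squares estimate of the old state from the window, as in unbiased finite-memory filtering [21].

**Lemma 2 (Window estimate):**

(i) There is a stabilizing gain $K^\circ$ with $\mathcal E(K^\circ)\le12\kappa n\gamma^2/\tau\le1/(100\tau)$.

(ii) Every $K\in\mathcal K_\ell$ satisfies $\|\Xi\|\le3(p/\tau)\bar\ell$.

*Proof:* Let $\mathcal O$ stack $N,N\tilde A,\dots,N\tilde A^{p-1}$, and let $\underline\omega_t$ stack $\omega_{t-p},\dots,\omega_{t-1}$. By (4) and Lemma 1, $\mathcal O^\top\mathcal O\succeq(1-\gamma^2)I$. Unrolling (3) shows that $\mathcal Os_{t-p}+\underline\omega_t$ is a linear function of $z_t$. So is
$$\check s_t:=s_{t-p}+\mathcal O^\dagger\underline\omega_t .$$

For (ii), recall that $\omega_j=(\eta_j,\nu_j)+(\varepsilon_j,0)$ under $\mathbb P_K$. The first term is standard white noise, and $\mathbb E_K\|\varepsilon_j\|^2\le\ell$. For a unit vector $v$,
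$$v^\top\Xi v\le\mathbb E_K\big(v^\top\mathcal O^\dagger\underline\omega_t\big)^2\le\frac{(1+\sqrt{p\ell})^2}{1-\gamma^2}\le3\frac p\tau\bar\ell .$$

For (i), note that $s_t-\tilde A^ps_{t-p}$ is a linear function of $z_t$. Define
$$K^\circ z_t=\sigma N_1\big(s_t-\tilde A^ps_{t-p}+\tilde A^p\check s_t\big).$$
For this gain, $\varepsilon_t=N_1\tilde A^p\mathcal O^\dagger\underline\omega_t=:\sum_{j=1}^pM_j\omega_{t-j}$. Lemma 1 and (7) give
$$d^2:=\sum_j\|M_j\|_F^2\le3n\gamma^2/\tau,\qquad \sum_j\|M_j\|\le\sqrt p\,d\le\tfrac12 .$$
Without noise, $\|\omega_t\|\le\frac12\max_{1\le j\le p}\|\omega_{t-j}\|$ from any initial state. Thus $\omega_t\to0$, and then $\chi_t\to0$ by (3). Hence $K^\circ$ is stabilizing. In steady state, the root-mean-square value of $\varepsilon_t$ is at most $d$ plus half of itself. Therefore $\mathcal E(K^\circ)\le4\kappa d^2$, and (7) gives the last inequality. ∎

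**Lemma 3 (Sublevel sets):** The set $\mathcal K_\ell$ is compact, and $\lambda_{\min}(Z_K)$ is bounded away from zero on it.

*Proof:* On $\mathcal K_\ell$ we have $\mathbb E_K\|\omega_t\|^2\le n_u+n_y+\ell$. By (3), the covariance of $\chi_t$ is uniformly bounded. Each $\zeta_j$ has conditional covariance at least $I$ given any collection of earlier values. The covariance of $(\zeta_{t-p},\dots,\zeta_{t-1})$ thus has determinant at least one. These two facts bound $\lambda_{\min}(Z_K)$ from below. Since $\operatorname{Tr}(KZ_KK^\top)\le\mathbb E_K\|u_t\|^2$, the set $\mathcal K_\ell$ is bounded.

At any limit point $K$, the partial sums of $\sum_j\mathcal A_K^j\mathcal G\mathcal G^\top(\mathcal A_K^j)^\top$ are bounded. Controllability forces $\mathcal A_K$ to be Schur, and continuity gives $K\in\mathcal K_\ell$. ∎

### C. Cost Difference

For stabilizing $K$, let $P_K=D_K^\top\bar HD_K+\mathcal A_K^\top P_K\mathcal A_K$, and put
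$$H_K=\bar H+\mathcal G_1^\top P_K\mathcal G_1\succeq I,\qquad F_K=\bar HD_K+\mathcal G_1^\top P_K\mathcal A_K .$$
Let $F_K^s$ be the block of $F_K$ that multiplies $s_{t-p}$. Then $F_K\chi_t=\Theta_Kz_t+F_K^se_t$ for a matrix $\Theta_K$. Differentiating the Lyapunov equation, as in [2], gives
$$\nabla J(K)=2\sigma\lambda\,\mathbb E_K[F_K\chi_tz_t^\top]=2\sigma\lambda\,\Theta_KZ_K .\tag{8}$$

**Lemma 4 (Cost difference):** Let $K$ be stabilizing, let $\pi\in\Pi_p$ satisfy $J(\pi)<\infty$, and put $\delta_t=\mathbb E_\pi[\tilde\eta_t\mid z_t]$. There are times $T_k\to\infty$, with $T_{k+1}/T_k\to1$, along which
$$\sum_{t<T}\frac{\mathbb E_\pi c_t-J(K)}{\sigma^2\lambda}=\sum_{t<T}\mathbb E_\pi\Big[2\delta_t^\top\Theta_Kz_t+2\delta_t^\top F_K^se_t+\|\tilde\eta_t\|_{H_K}^2-\operatorname{Tr}H_K\Big]+o(T).\tag{9}$$

*Proof:* Choose $M$ so that $A-MQ^{1/2}$ is Schur, and regard $MQ^{1/2}x_t+Bu_t+w_t$ as the input to this stable system. Finite cost then gives $\sum_{t<T}\mathbb E_\pi(\|x_t\|^2+\|\chi_t\|^2)=O(T)$. Each interval $[k^2,(k+1)^2)$ therefore contains a time $T_k$ at which the summand is $O(k)=o(T_k)$.

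By (5) and the definition of $P_K$,
$$\mathbb E_\pi\Big[\|\varepsilon_t+\tilde\eta_t\|_{\bar H}^2+\|\chi_{t+1}\|_{P_K}^2-\|\chi_t\|_{P_K}^2\Big]=\mathbb E_\pi\Big[2\tilde\eta_t^\top F_K\chi_t+\|\tilde\eta_t\|_{H_K}^2\Big]+\operatorname{Tr}(\mathcal G_2^\top P_K\mathcal G_2).$$
The law of $u_t$ given $\chi_t$ depends only on $z_t$, so $\tilde\eta_t$ may be replaced by $\delta_t$ in the cross term. Sum over $t<T_k$ and use (2). The constant is identified by taking $\pi=K$. ∎

Since $T_{k+1}/T_k\to1$, the limit superior of an average of nonnegative terms can be computed along these times.

## III. Signalling Analysis

Suppose that $K$ is a stationary point, so that $\Theta_K=0$. For $\pi\in\Pi_p^\sigma$, only the term $\mathbb E_\pi[\delta_t^\top F_K^se_t]$ can make the sum in (9) negative. Under $\mathbb P_K$, no function of $z_t$ is correlated with $e_t$. Under $\pi$, however, earlier inputs may have written information about $e_t$ into the window. We now bound the value of doing so.

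**Lemma 5 (Sensitivity to the old state):** Every $K\in\mathcal K_\ell$ satisfies $\|F_K^s\|\le3\kappa\sqrt{n/\tau}\,\bar\ell\,\gamma$.

*Proof:* For $j\ge1$, let $\Phi_j=D_K\mathcal A_K^{j-1}\mathcal G_1$ and $\Phi_j'=D_K\mathcal A_K^{j-1}\mathcal G_2$. Then
$$\sum_{j\ge1}\big(\|\bar H^{1/2}\Phi_j\|_F^2+\|\bar H^{1/2}\Phi_j'\|_F^2\big)=\mathcal E(K)\le\ell .$$
Fix a unit vector $v$ and put $\varepsilon_j^v=D_K\mathcal A_K^j(v,0)$. The series for $P_K$ gives
$$F_K^sv=\bar H\varepsilon_0^v+\sum_{j\ge1}\Phi_j^\top\bar H\varepsilon_j^v .$$
For every $v'$, we have $\mathcal A_K(v',0)=(\tilde Av',0)+\mathcal G_2N_2\tilde A^pv'$ and $D_K(v',0)=-N_1\tilde A^pv'$. By induction,
$$\varepsilon_j^v=-N_1\tilde A^{p+j}v+\sum_{i=0}^{j-1}\Phi'_{j-i}N_2\tilde A^{p+i}v .$$
Lemma 1, (4) and Young's convolution inequality yield
$$\|\varepsilon_0^v\|\le\sqrt{\mathrm en/\tau}\,\gamma,\qquad \Big(\sum_j\|\varepsilon_j^v\|_{\bar H}^2\Big)^{1/2}\le\big(\sqrt\kappa+\sqrt{2\tau\ell}\big)\gamma .$$
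By Cauchy–Schwarz,
$$\|F_K^sv\|\le\frac{\gamma}{\sqrt\tau}\Big(\kappa\sqrt{\mathrm en}+\sqrt{\kappa\tau\ell}+\sqrt2\,\tau\ell\Big)\le3\kappa\sqrt{n/\tau}\,\bar\ell\,\gamma .\qquad∎$$

Let $\mathcal H_j$ be the $\sigma$-field generated by the *future* data $(\zeta_i)_{i\ge j}$. Under $\mathbb P_K$, define
$$\tilde e_j=s_j-\mathbb E_K[s_j\mid\mathcal H_j],\qquad b_j=\mathbb E_K[s_{j+1}\mid\mathcal H_j]-\mathbb E_K[s_{j+1}\mid\mathcal H_{j+1}].$$
The backward innovation $b_j$ is centered Gaussian, $\mathcal H_j$-measurable and independent of $\mathcal H_{j+1}$. Denote its covariance by $\Omega$. Since $\zeta_j$ is $\mathcal H_j$-measurable, (3) gives
$$\tilde e_{j+1}=\tilde A\tilde e_j+b_j .\tag{10}$$
This recursion is governed by the filter matrix, whatever the closed-loop poles are. That is why no closed-loop stability margin enters our threshold.

**Lemma 6 (Backward representation):** Let $K\in\mathcal K_\ell$. Put $U_j=N_2\tilde A^{p+j}$, $U=\sum_{j\ge0}U_j^\top U_j$ and $\Gamma=F_K^s(I+\Xi U)$. Then, $\mathbb P_K$-almost surely,
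$$F_K^se_t=\Gamma\tilde e_{t-p}+F_K^s\,\Xi\sum_{j\ge0}U_j^\top\nu_{t+j}.\tag{11}$$
Moreover,
$$\sum_{k\ge0}\|\Gamma\tilde A^k\Omega^{1/2}\|\le\frac14 .\tag{12}$$

*Proof:* Put $o_j=U_je_t+\nu_{t+j}$. By (3), $\zeta_{t+j}$ equals $(\eta_{t+j},o_j)$ plus a linear function of $\zeta_{t-p},\dots,\zeta_{t+j-1}$. Thus $\mathcal H_{t-p}$ is generated by $z_t$, $(\eta_{t+j})_{j\ge0}$ and $(o_j)_{j\ge0}$. Consider the centered Gaussian vector
$$e_t-\Xi\sum_jU_j^\top\nu_{t+j}=(I+\Xi U)e_t-\Xi\sum_jU_j^\top o_j .$$
The left side is uncorrelated with $z_t$ and with every $\eta_{t+j}$. Its covariance with $o_j$ is $\Xi U_j^\top-\Xi U_j^\top=0$. It is therefore independent of $\mathcal H_{t-p}$. The right side differs from $(I+\Xi U)s_{t-p}$ by an $\mathcal H_{t-p}$-measurable vector. Hence both sides equal $(I+\Xi U)\tilde e_{t-p}$, which proves (11).

The two terms on the right of (10) are independent, and the covariance of $\tilde e_j$ is at most $\Xi$. So $\sum_k\|\tilde A^k\Omega^{1/2}\|_F^2\le n\|\Xi\|$. Splitting the sum into blocks of length $p$ and using $\|\tilde A^p\|\le\gamma$ gives
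$$\sum_{k\ge0}\|\tilde A^k\Omega^{1/2}\|\le\frac{\sqrt{pn\|\Xi\|}}{1-\gamma}.$$
Also $\|U\|\le\gamma^2$, so $\|\Xi U\|\le3/2500$ by Lemma 2 and (7). By Lemmas 2 and 5, the sum in (12) is at most $6\kappa n(p/\tau)\bar\ell^{3/2}\gamma$, which is less than $1/4$ by (7). ∎

**Lemma 7 (Value of signalling):** Let $K\in\mathcal K_\ell$ and $\pi\in\Pi_p$. Suppose that
$$d_t:=\mathbb E_\pi\,\mathrm{KL}\big(\pi_t(\cdot\mid z_t)\,\|\,\mathcal N(Kz_t,\sigma^2I)\big)$$
is finite for every $t$. There is a constant $C_K<\infty$, independent of $\pi$ and $T$, such that
$$\Big|\sum_{t<T}\mathbb E_\pi\big[2\delta_t^\top F_K^se_t\big]\Big|\le C_K+\sum_{t<T}d_t .\tag{13}$$

*Proof:* Applying (1) to a linear function of $\tilde\eta_t$, conditionally on $z_t$, gives $\frac12\mathbb E_\pi\|\delta_t\|^2\le d_t$. We regard $\delta_t$ as a fixed measurable function of $z_t$.

*Forward time.* Define a law $\mathbb Q$ on two-sided paths $(\chi_t)_{t\in\mathbb Z}$ as follows. Give $\chi_0$ its actual law, and generate the past from its $\mathbb P_K$-conditional law given $\chi_0$. Use $\pi$ for $0\le t<T$, and use $K$ afterwards.

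By the initialization and controllability, $\chi_0$ is a nondegenerate Gaussian vector. Its relative entropy $C_K$ with respect to its stationary law is thus finite. The chain rule gives
$$\mathrm{KL}(\mathbb Q\|\mathbb P_K)=C_K+\sum_{t<T}d_t .\tag{14}$$
In particular $\mathbb Q\ll\mathbb P_K$, so (10) and (11) hold $\mathbb Q$-almost surely. Applying (1) to a small multiple of $\|\tilde e_j\|^2$ shows that $\sup_j\mathbb E_{\mathbb Q}\|\tilde e_j\|^2<\infty$.

For $t\ge0$, the innovations $(\nu_{t+j})_{j\ge0}$ remain standard Gaussian and independent of $z_t$ under $\mathbb Q$. The last term of (11) therefore drops out:
$$I_T:=\sum_{t<T}\mathbb E_\pi[\delta_t^\top F_K^se_t]=\sum_{t<T}\mathbb E_{\mathbb Q}[\delta_t^\top\Gamma\tilde e_{t-p}].$$

*Backward time.* Put
$$\psi_j=\sum_{\substack{0\le t<T\\ t-p\ge j+1}}\big(\Gamma\tilde A^{\,t-p-1-j}\big)^\top\delta_t .$$
Unroll (10) back to a time $i<-p$. The remainder $\tilde A^{t-p-i}\tilde e_i$ tends to zero in $L_2(\mathbb Q)$ as $i\to-\infty$. Hence
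$$I_T=\lim_{i\to-\infty}\ \mathbb E_{\mathbb Q}\sum_{j=i}^{T}\psi_j^\top b_j .$$
By (12) and Young's inequality, $\sum_j\psi_j^\top\Omega\psi_j\le\frac1{16}\sum_{t<T}\|\delta_t\|^2$ on every path.

We now use the finite window. Each $\delta_t$ in the sum defining $\psi_j$ depends only on $\zeta_{t-p},\dots,\zeta_{t-1}$, and $t-p\ge j+1$. So $\psi_j$ is $\mathcal H_{j+1}$-measurable. Conditioning successively on $\mathcal H_{i+1},\mathcal H_{i+2},\dots$ gives
$$\mathbb E_K\exp\Big(\sum_{j=i}^T\big(\pm4\psi_j^\top b_j-8\psi_j^\top\Omega\psi_j\big)\Big)=1 .$$
Apply (1) to this exponent, use (14), and let $i\to-\infty$. We obtain
$$4|I_T|\le C_K+\sum_{t<T}d_t+\frac12\sum_{t<T}\mathbb E_\pi\|\delta_t\|^2\le C_K+2\sum_{t<T}d_t,$$
which implies (13). ∎

For $\pi\in\Pi_p^\sigma$ with finite cost, we have $\delta_t=(f_t(z_t)-Kz_t)/\sigma$, $\tilde\eta_t=\delta_t+\eta_t$ and $d_t=\frac12\mathbb E_\pi\|\delta_t\|^2$. Since $H_K\succeq I$, Lemmas 4 and 7 give, for every $K\in\mathcal K_\ell$ and along the times $T_k$,
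$$\sum_{t<T}\frac{\mathbb E_\pi c_t-J(K)}{\sigma^2\lambda}\ \ge\ \sum_{t<T}\mathbb E_\pi\Big[2\delta_t^\top\Theta_Kz_t+\tfrac12\|\delta_t\|^2\Big]-o(T).\tag{15}$$
The forgotten state no longer appears in this inequality.

## IV. Optimality and Policy Gradient

**Theorem 1 (Linear optimality):** Let Assumption 1 hold, let $\sigma>0$, and suppose that
$$p\ \ge\ \frac{6n_x+4\log\kappa+19}{1-\rho}.\tag{16}$$
Then there is a unique stabilizing gain $K_p^\star$ that minimizes $J$ over $\Pi_p^\sigma$. Every $\pi\in\Pi_p^\sigma$ satisfies
$$J(\pi)\ge J(K_p^\star)+\frac\lambda2\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E_\pi\|f_t(z_t)-K_p^\star z_t\|^2 .\tag{17}$$
Moreover,
$$0\le J(K_p^\star)-J_\infty\le12\,\sigma^2\|H\|\,n_x9^{n_x}(1-\rho)\,\mathrm e^{-(1-\rho)p}.\tag{18}$$

*Proof:* Condition (16) implies (6) with $\ell=1/(10\tau)$. By Lemmas 2 and 3, $\mathcal K_\ell$ is nonempty and compact. Let $K_p^\star$ minimize $J$ on it. Then $K_p^\star$ minimizes $J$ over the open set of stabilizing gains, so $\Theta_{K_p^\star}=0$ by (8).

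If $J(\pi)=\infty$, then (17) is trivial. Otherwise it follows from (15) with $K=K_p^\star$. Uniqueness follows from (17), because $Z_K\succ0$ for every stabilizing gain. Finally, (18) follows from Lemma 2(i). ∎

**Discussion:** The stationary covariance of $\chi_t$ is positive definite, so the gap in (18) is positive unless $K^\star\hat x_t$ is itself a function of $z_t$. In general the window does lose relevant information. Theorem 1 says that no nonlinear coding through the inputs reduces the resulting cost. By (17), a nearly optimal nonlinear policy, such as a neural network on stacked frames, must also be close to $K_p^\star$ along its own trajectories.

We next consider the unconstrained update
$$K_{k+1}=K_k-h\,\widehat\nabla J(K_k),\tag{19}$$
where $\widehat\nabla J$ is the gradient or an estimate of it.

**Theorem 2 (Gradient dominance and convergence):** Let Assumption 1 hold, let $K_0$ be stabilizing, and suppose that (6) holds with $\ell=\max\{\mathcal E(K_0),1/\tau\}$. Then every $K\in\mathcal K_\ell$ satisfies
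$$J(K)-\min_{\pi\in\Pi_p^\sigma}J(\pi)\le\frac{\|Z_{K_p^\star}\|}{2\lambda\,\lambda_{\min}^2(Z_K)}\,\|\nabla J(K)\|_F^2 .\tag{20}$$
Let $\mu_{\rm PL}$ and $L_g$ be the maxima over $\mathcal K_\ell$ of this coefficient and of $\|\nabla^2J\|$. If $0<h\le1/L_g$ and $\|\widehat\nabla J-\nabla J\|_F\le\frac12\|\nabla J\|_F$ at each iterate, then (19) stays in $\mathcal K_\ell$ and
$$J(K_k)-J(K_p^\star)\le\Big(1-\frac{3h}{8\mu_{\rm PL}}\Big)^k\big(J(K_0)-J(K_p^\star)\big).$$

*Proof:* The hypothesis implies (16). Apply (15) with $\pi=K_p^\star$, and use $2\delta^\top v+\frac12\|\delta\|^2\ge-2\|v\|^2$. This gives
$$J(K)-J(K_p^\star)\le2\sigma^2\lambda\operatorname{Tr}\big(\Theta_KZ_{K_p^\star}\Theta_K^\top\big).$$
Substituting (8) and using Theorem 1 proves (20). Both $\mu_{\rm PL}$ and $L_g$ are finite by Lemma 3.

Let $K\in\mathcal K_\ell$ with $\nabla J(K)\ne0$. Let $h'\le h$ be the largest step for which the segment from $K$ to $K'=K-h'\widehat\nabla J$ lies in $\mathcal K_\ell$. It is positive, because $-\widehat\nabla J$ is a descent direction. Taylor's theorem gives
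$$J(K')-J(K)\le-\frac{h'}2\|\nabla J\|_F^2+\frac{h'}2\|\widehat\nabla J-\nabla J\|_F^2\le-\frac{3h'}8\|\nabla J\|_F^2 .$$
So $K'$ is interior to $\mathcal K_\ell$, which forces $h'=h$. Combining this decrease with (20) proves the contraction. ∎

**Discussion:** Padding a stabilizing gain with zeros does not change its cost. Any stabilizing initial gain therefore meets the hypothesis after padding, at a length logarithmic in its cost. As long as the optimality gap exceeds $\epsilon$, an absolute gradient error of $\frac12\sqrt{\epsilon/\mu_{\rm PL}}$ suffices, by (20). Thus model-free estimates reach any accuracy at a fixed $p$, provided they are sufficiently precise. Unlike the threshold (16), the constants $\mu_{\rm PL}$ and $L_g$ depend on the full problem data and on $p$.

**Remark 1 (Vanishing exploration):** Under a stabilizing gain, $Kz_t-K^\star\hat x_t$ is a sum of independent responses to $\sigma\eta$ and to $\nu$. Running $K$ without exploration therefore costs at most $J_{\rm LQG}+\sigma^2\lambda\,\mathcal E(K)$, and halving $\sigma$ multiplies $\mathcal E(K)$ by at most four. One can run (19) until $\mathcal E\le1/(4\tau)$, halve $\sigma$, and repeat. Theorem 2 applies at every stage with the same $p$, and the cost tends to $J_{\rm LQG}$.

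So far the form of exploration was prescribed. In maximum-entropy reinforcement learning [22] it is optimized too. For $\alpha>0$ and a policy in $\Pi_p$ with finite second moments, put
$$J^\alpha(\pi)=\limsup_{T\to\infty}\frac1T\sum_{t<T}\mathbb E_\pi\big[c_t-\alpha\operatorname{Ent}\big(\pi_t(\cdot\mid z_t)\big)\big].$$
Here $\operatorname{Ent}$ is differential entropy, equal to $-\infty$ when there is no density.

**Theorem 3 (Maximum-entropy control):** Let Assumption 1 hold and let $p\ge(6n_x+21)/(1-\rho)$. For every $\alpha>0$, the minimum of $J^\alpha$ is attained by a policy $\mathcal N(Kz_t,S)$ with a constant stabilizing gain $K$ and a constant covariance $S\succ0$.

*Proof:* Rescale the objective so that $\alpha=2$, and change input coordinates so that $H=I$. The coordinate change shifts the entropy by a constant and preserves $n_x$ and $\rho$. By (2), the objective of $\mathcal N(Kz_t,S)$ is a constant plus
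$$\Psi(K,S)=\operatorname{Tr}S-\log\det S-n_u+\mathbb E\|Kz_t-K^\star\hat x_t\|^2,$$
with the expectation taken in steady state.

Lemma 2(i) gives $\Psi(K^\circ,I)\le1/(100\tau)$. Wherever $\Psi\le1/(100\tau)$, the eigenvalues of $S$ lie in $[0.8,1.2]$. The last term of $\Psi$ is then at least $0.8$ times its value at $S=I$, so $K$ lies in a compact set by Lemma 3. Hence $\Psi$ has a minimizer $(K,S)$, and this is a stationary point.

Change input coordinates again so that this $S$ becomes $I$. We are now in the setting of Section II, with $\sigma=1$, $\lambda\ge0.8$, $\kappa\le1.5$ and $\mathcal E(K)\le1/(10\tau)$. Condition (6) holds at this level. Stationarity in the gain gives $\Theta_K=0$. By (9), changing the covariance from $I$ to $S'$ changes the objective by $\lambda\operatorname{Tr}(H_K(S'-I))-\log\det S'$. Stationarity in the covariance therefore gives $\lambda H_K=I$. In particular, $\lambda\le1$.

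Let $J^\alpha(\pi)<\infty$. Twice the entropy of the input is at most half its expected cost $\|u_t\|_R^2$ plus a constant. So $J(\pi)<\infty$, and every $d_t$ is finite. Let $\operatorname{Ent}_0$ be the entropy of $\mathcal N(0,I)$. Then
$$2d_t=\mathbb E_\pi\big[\|\tilde\eta_t\|^2-n_u-2\operatorname{Ent}(\pi_t(\cdot\mid z_t))+2\operatorname{Ent}_0\big].$$
By (9) and (13), the accumulated objective of $\pi$ exceeds that of $\mathcal N(Kz_t,I)$, along the times $T_k$, by
$$\sum_{t<T}\Big(2d_t+\lambda\,\mathbb E_\pi\big[2\delta_t^\top F_K^se_t\big]\Big)+o(T)\ \ge\ \sum_{t<T}d_t-o(T).$$
Dividing by $T$ completes the proof. ∎

## V. Necessity of the History Length

**Theorem 4 (Sharp order):** For every $C_0>1$ there is a constant $c>0$ with the following property. For every $n\ge1$ and every sufficiently large $p$, there is a single-input, single-output problem satisfying Assumption 1, with
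$$n_x=n+2,\qquad \sigma=\kappa=1,\qquad p=\frac{cn}{1-\rho},$$
and a nonlinear, eventually periodic policy $\pi\in\Pi_p^\sigma$ such that every stabilizing gain satisfies
$$J(K)-J_\infty>C_0\big(J(\pi)-J_\infty\big).$$

*Proof:* Fix $\Lambda\ge \mathrm e^{11}$, and put $\tau=\Lambda p/n$, $\rho=1-1/\tau$ and $a=(\Lambda/\mathrm e)^n$.

*The plant.* Let $A_0\in\mathbb R^{n\times n}$ have $\rho$ on its diagonal, $1-\rho$ on its subdiagonal, and zeros elsewhere. Let $\mathbf e_1,\dots,\mathbf e_n$ be the standard basis. Take independent scalar white Gaussian noises $w_t^0$ and $v_t$ of variance $1/2$, and set
$$\xi_{t+1}=A_0\xi_t+2(1-\rho)\mathbf e_1w_t^0,\qquad x'_{t+1}=w_t^0,\qquad x''_{t+1}=u_t-2a\,\mathbf e_n^\top\xi_t,$$
$$y_t=x_t'+v_t,\qquad c_t=\tfrac12\big((x_t'')^2+u_t^2\big).$$
The plant is stable, and $y$ is standard white noise that does not depend on $u$. Since $CA=0$, the Kalman filter has spectral radius $\rho$. Completing the square gives $H=1$ and
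$$K^\star\hat x_t=a\,\mathbf e_n^\top\hat\xi_t,\qquad \hat\xi_{t+1}=A_0\hat\xi_t+(1-\rho)\mathbf e_1y_{t+1}.$$
By (2), for the policies below $J-J_\infty$ is the average squared difference between the command and $a\,\mathbf e_n^\top\hat\xi_t$.

Let $\phi(\mathsf z)=\sum_k\phi_k\mathsf z^k$ be the transfer function from $y$ to $\mathbf e_n^\top\hat\xi$, with $\mathsf z$ the delay. In Bernoulli trials with success probability $1/\tau$, $\phi_k$ is the probability that the $n$th success occurs at trial $k+1$. Put $r=1-1/(n\tau)$. A union bound and Jensen's inequality give
$$a\sum_{k<p}\phi_k\le a\binom pn\tau^{-n}\le1,\qquad \phi(r)\ge r^{n\tau-1}\ge\frac1{\mathrm e}.\tag{21}$$

*Lower bound for gains.* A stabilizing gain has the form $X(\mathsf z)u=Y(\mathsf z)y+\eta$. Here $X(0)=1$, $\deg X\le p$, $\deg Y<p$, and $X$ has no zeros in the closed unit disk. With $\Phi=Y/X$ and norms taken on coefficient sequences,
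$$\mathcal E(K)=\|\Phi-a\phi\|_2^2+\|1/X-1\|_2^2=:q^2/p,\qquad q\ge0 .$$

We use the Szegő–Levinson recursion [23]. There are $\theta_1,\dots,\theta_p\in(-1,1)$ such that the recursion $X_0=1$, $X_k(\mathsf z)=X_{k-1}(\mathsf z)+\theta_k\mathsf z^kX_{k-1}(1/\mathsf z)$ ends at $X_p=X$, and $\|1/X\|_2^2=\prod_k(1-\theta_k^2)^{-1}$. It follows that $\sum_k\theta_k^2\le q^2/p$ and
$$\|X\|_1\le\prod_k(1+|\theta_k|)\le \mathrm e^q .$$
Since $Y=X\Phi$ has degree less than $p$, (21) gives
$$\|Y\|_1\le\|X\|_1\sum_{k<p}|\Phi_k|\le \mathrm e^q(1+q)\le \mathrm e^{2q}.$$
Every power series satisfies $|f(r)|\le\sqrt{\Lambda p}\,\|f\|_2$. Applying this to $\Phi-a\phi$ and to $1/X-1$ yields
$$\frac a{\mathrm e}\le a\phi(r)\le\sqrt\Lambda\,q+\mathrm e^{2q}\big(1+\sqrt\Lambda\,q\big)\le2\sqrt\Lambda\,\mathrm e^{3q}.$$
Thus $3q\ge n(\frac12\log\Lambda-2.7)\ge\frac n4\log\Lambda$, and
$$p\big(J(K)-J_\infty\big)\ge\frac{n^2\log^2\Lambda}{144}.\tag{22}$$

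*A nonlinear policy.* The policy quantizes the filter state and relays it through the inputs by pulse-position signalling. Quantized signalling of this general kind goes back to [12], [24].

Put $\bar\xi_t=\sqrt\tau\,\hat\xi_t$. The impulse response of each coordinate of $\hat\xi$ is a probability vector with entries at most $1/\tau$. So each coordinate of $\bar\xi_t$ is centered Gaussian with variance at most one. Let $m=\lceil12\Lambda a\rceil$, and take the grid of spacing $1/m$ in $[-m,m]^n$. It has $M=(2m^2+1)^n$ points. Set $\beta=2\sqrt{\log(Mm^4)}$ and $p'=\lfloor p/2\rfloor$. Take $p$ so large that $p'\ge\max\{M,p/3\}$ and $\tau\ge6Ma^2$.

Divide time into blocks of length $p'$. Block $k$ carries a grid point $g_k$, with $g_0=0$.

1. During the first $M$ steps, the command is $\beta$ at the step indexed by $g_k$, and zero at the others.
2. The decoded point $\hat g_k$ is the one indexed by the largest of these $M$ applied inputs.
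3. Let $\check\xi_{k,t}$ follow the recursion for $\bar\xi_t$, started from $\hat g_k$ at time $kp'$. During the rest of the block, the command is $a\tau^{-1/2}\mathbf e_n^\top\check\xi_{k,t}$.
4. The next point $g_{k+1}$ is a grid point nearest to $\check\xi_{k,(k+1)p'}$.

Each command uses data at most $p'+M-1\le p$ steps old, so this policy belongs to $\Pi_p^\sigma$.

The probability of a decoding error is at most $M\mathrm e^{-\beta^2/4}=m^{-4}$. Let $\epsilon_k$ be the vector of root-mean-square values of the coordinates of $\hat g_k-\bar\xi_{kp'}$. Clipping to $[-m,m]$ is nonexpansive, and it moves a number $x$ by at most $x^2/(4m)$. In each coordinate, clipping, rounding and decoding therefore add at most $\sqrt3/(4m)$, $1/(2m)$ and $2/m$. Since $A_0$ is entrywise nonnegative,
$$\epsilon_{k+1}\le A_0^{p'}\epsilon_k+\frac3m\mathbf 1 .$$
The vectors $A_0^j\mathbf 1$ are entrywise nonincreasing in $j$, and their sum is at most $n\tau\mathbf 1$. Hence
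$$\sum_{k\ge0}A_0^{kp'}\mathbf 1\le(1+n\tau/p')\mathbf 1\le4\Lambda\mathbf 1,\qquad \limsup_k\epsilon_k\le\frac{12\Lambda}m\mathbf 1\le\frac1a\mathbf 1 .$$

Outside the signalling steps, the mean squared command error is thus asymptotically at most $1/\tau$. The signalling steps contribute at most $2\beta^2+2Ma^2/\tau$ per block. Since $m\le\Lambda^{3n}$, we have $\beta^2\le28n\log m\le84n^2\log\Lambda$. Therefore
$$p\big(J(\pi)-J_\infty\big)\le\frac n\Lambda+6\beta^2+1\le505\,n^2\log\Lambda .\tag{23}$$
Comparing (22) with (23), it suffices to take $\log\Lambda=10^5C_0$ and $c=1/\Lambda$. ∎

**Remark 2 (Scope of the lower bound):** Theorems 1 and 4 determine the worst-case order $n_x/(1-\rho)$ as $\rho\to1$, for every $n_x\ge3$. The constants are far apart, and we have not tried to optimize them. The policy in Theorem 4 uses a clock, and the comparison is with constant gains.

## VI. Conclusions and Future Work

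Finite-history LQG control with exploration has nonclassical information. We have shown that, beyond a history length of order $(n_x+\log\kappa)/(1-\rho)$, its exact solution is nevertheless a constant linear gain. With an additional length logarithmic in the initial cost, unconstrained PG finds that gain at a linear rate. Linear optimality also holds for the maximum-entropy objective, and the order $n_x/(1-\rho)$ in Theorem 1 is necessary.

We do not know the best constant in the threshold, or whether the term $\log\kappa$ is needed. It is also open whether PG converges globally over nonlinear policy classes. Theorem 1 identifies the optimum in those classes, but it does not rule out other stationary points.

## References

[1] K. Fallah, L. F. Toso, and J. Anderson, "On the gradient domination of the LQG problem," arXiv:2507.09026, 2025.

[2] M. Fazel, R. Ge, S. Kakade, and M. Mesbahi, "Global convergence of policy gradient methods for the linear quadratic regulator," *ICML*, 2018.

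[3] H. Mohammadi, M. Soltanolkotabi, and M. R. Jovanović, "On the lack of gradient domination for linear quadratic Gaussian problems with incomplete state information," *IEEE CDC*, 2021.

[4] Y. Tang, Y. Zheng, and N. Li, "Analysis of the optimization landscape of linear quadratic Gaussian (LQG) control," *Mathematical Programming*, 2023.

[5] Y. Zheng and Y. Tang, "No spurious local minima in full-order linear quadratic Gaussian control," arXiv:2609.32875, 2026.

[6] F. Zhao, X. Fu, and K. You, "Globally convergent policy gradient methods for linear quadratic control of partially observed systems," *IFAC-PapersOnLine*, 2023.

[7] T. Sadamoto and T. Tanaka, "Policy gradient method for LQG control via input-output-history representation: Convergence to $O(\epsilon)$-stationary points," arXiv:2510.19141, 2025.

[8] T. Fujinami, B. D. Lee, A. Tsiamis, N. Matni, and G. J. Pappas, "Policy gradient over history-dependent policy classes for LQR with domain randomization," arXiv:2609.16300, 2026.

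[9] A. D. Kara and S. Yüksel, "Near optimality of finite memory feedback policies in partially observed Markov decision processes," *JMLR*, 2022.

[10] S. Cayci, N. He, and R. Srikant, "Finite-time analysis of natural actor-critic for POMDPs," *SIAM Journal on Mathematics of Data Science*, 2024.

[11] M. Kim, "Finite memory belief approximation for optimal control in partially observable Markov decision processes," arXiv:2601.03132, 2026.

[12] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM Journal on Control*, 1968.

[13] G. M. Lipsa and N. C. Martins, "Optimal memoryless control in Gaussian noise: A simple counterexample," *Automatica*, 2011.

[14] Y.-C. Ho and K.-C. Chu, "Team decision theory and information structures in optimal control problems, Part I," *IEEE Transactions on Automatic Control*, 1972.

[15] R. Bansal and T. Başar, "Stochastic teams with nonclassical information revisited: When is an affine law optimal?" *IEEE Transactions on Automatic Control*, 1987.

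[16] Y. Lu and T. Li, "Linear optimality in the Witsenhausen's counterexample," arXiv:2610.25853, 2026.

[17] H. Föllmer, "An entropy approach to the time reversal of diffusion processes," in *Stochastic Differential Systems: Filtering and Control*, Springer, 1985.

[18] A. Lindquist and G. Picci, *Linear Stochastic Systems*, Springer, 2015.

[19] P. Dupuis and R. S. Ellis, *A Weak Convergence Approach to the Theory of Large Deviations*, Wiley, 1997.

[20] J. L. Walsh, *Interpolation and Approximation by Rational Functions in the Complex Domain*, AMS, 1935.

[21] W. H. Kwon, P. S. Kim, and S. H. Han, "A receding horizon unbiased FIR filter for discrete-time state space models," *Automatica*, 2002.

[22] T. Haarnoja, A. Zhou, P. Abbeel, and S. Levine, "Soft actor-critic: Off-policy maximum entropy deep reinforcement learning with a stochastic actor," *ICML*, 2018.

[23] B. Simon, *Orthogonal Polynomials on the Unit Circle, Part 1*, AMS, 2005.

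[24] S. Mitter and A. Sahai, "Information and control: Witsenhausen revisited," in *Learning, Control and Hybrid Systems*, Springer, 1999.
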